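# Optimal Testing of Width-Two OBDDs, and a Linear Lower Bound for Width Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A property tester uses few queries to tell functions that have a property from functions that are $\epsilon$-far from having it. We study the property of being computable by an *Ordered Binary Decision Diagram* (OBDD) of small width that reads its $n$ variables in a given order. For width 2, Ron and Tsur gave a tester that makes $\tilde O(\log n/\epsilon)$ queries, and a lower bound of $\Omega(\log n)$. We show that the query complexity is
$$\Theta\big(\log n\cdot\log(1/\epsilon)+1/\epsilon\big)$$
for all $2^{-n}\le\epsilon<1/8$. Our tester has one-sided error, and the lower bound holds for adaptive testers with two-sided error.

We also show that no sublinear tester exists for width 3. For constant $\epsilon\le 1/4$, testing computability by width-3 OBDDs in a given order has query complexity $\Theta(n)$. A linear lower bound was previously known for constant widths of at least 4. More generally, $\Omega(n/\log^2w)$ queries are needed to tell width 3 in the given order from being $1/4$-far from width $w$ in every order.

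## 1 Introduction

In property testing [14, 12], a randomized algorithm has query access to an object. It must accept if the object has a certain property, and reject if more than an $\epsilon$ fraction of the object must be changed to obtain the property. When the property is membership in a class of functions, a basic question is how much cheaper testing is than learning.

Ron and Tsur [13] asked this question for functions computable by width-2 OBDDs in a given variable order. The class contains all parities, so learning it takes $\Omega(n)$ queries. They showed that it can be tested with $\tilde O(\log n/\epsilon)$ queries, and that $\Omega(\log n)$ are necessary. These bounds leave a gap even for constant $\epsilon$, where the upper bound is $O(\log n\log\log n)$. They also do not determine how $n$ and $\epsilon$ interact.

For wider programs, Goldreich [11] proved that width 4 requires $\Omega(\sqrt n)$ queries. Brody, Matulef and Wu [6] raised this to $\Omega(n)$ for every constant width $w\ge4$. To our knowledge, the case of width 3 has remained open.

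### 1.1 Our Results

We give a one-sided error tester for width-2 OBDDs in a given order that makes $O(\log n\log(1/\epsilon)+1/\epsilon)$ queries (Theorem 3.1). For constant $\epsilon$ this is $O(\log n)$. For $\epsilon=1/\log n$ it is $O(\log n\log\log n)$, where the earlier bound is $\tilde O(\log^2n)$.

We prove that this tester is optimal up to a constant factor for all $2^{-n}\le\epsilon<1/8$, even among adaptive testers with two-sided error (Theorem 4.1). In particular, the factor $\log(1/\epsilon)$ is necessary, and no tester makes $O(\log n+1/\epsilon)$ queries.

Finally, we prove that width 3 requires $\Omega(n)$ queries. The bound holds even if the tester only has to reject functions that are far from all OBDDs of some larger constant width, in every order (Theorem 4.2). The table summarizes the fixed order case. In its last two rows, $w$ and $\epsilon$ are constants and $\epsilon$ is sufficiently small.

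| Width | Earlier bounds | This paper |
|---|---|---|
| $2$ | $\tilde O(\log n/\epsilon)$ and $\Omega(\log n)$ [13] | $\Theta(\log n\log(1/\epsilon)+1/\epsilon)$ |
| $3$ | $O(n)$, by learning | $\Theta(n)$ |
| $w\ge4$ | $\Theta(n)$ [6] | $\Omega(n)$ even if only width-3 functions must be accepted |

We do not improve the bounds of [13] for width 2 when the order is not fixed.

### 1.2 Techniques

#### 1.2.1 The Upper Bound

We keep the outline of [13]. A width-2 OBDD has *blocking* variables, for which one value erases the state, and it is affine between them. The tester removes blocking variables one at a time, starting from the last. Each removal halves the influence of what remains, so $O(\log(1/\epsilon))$ rounds suffice.

In [13], a blocking variable is found by a binary search that runs a randomized test of precision about $\epsilon$ at every step. We use randomness to find a single violation of affinity. From this violation we find the last blocking variable *deterministically*, with $O(\log n)$ queries. We also relax the precision geometrically from round to round, so that all the random checks together cost $O(1/\epsilon)$.

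#### 1.2.2 The Lower Bounds

Our starting point is the dimension argument in the non-adaptive lower bound of [13]. A random member of a linear space of functions hides a perturbation, unless the perturbation falls outside the space when both are restricted to the queries. We make the *space itself* random, with many independent hidden choices. A fixed set of $q$ queries then exposes many perturbations with probability much smaller than $2^{-q}$. This allows a union bound over all transcripts of an adaptive tester.

For width 2, the hidden choices are the positions of about $\log(1/\epsilon)$ blocking variables. For width 3, the program keeps a counter modulo 3, and the hidden choices are the positions of variables that negate it. Negation erases nothing. We can therefore use $\Omega(n)$ such positions while every perturbation remains far from the class.

### 1.3 Additional Related Work

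Goldreich [11] proved an $\Omega(\sqrt n)$ lower bound for testing linear functions over $GF(3)$ with 0/1 coefficients. These functions have width-3 programs, but a lower bound for a subclass does not imply one for the whole class. Our hard width-3 instances are permutation programs, a model studied by Barrington [1]. The linear lower bound of [6] uses the communication complexity method of Blais, Brody and Matulef [4], whereas our argument is direct.

Bshouty [7] tests branching programs of size $s$ with $\tilde O(s/\epsilon)$ queries. Bshouty and Haddad [9] obtain an additive $O(1/\epsilon)$ dependence on the distance parameter for several classes. Both works rely on the functions being close to juntas, which width-2 OBDDs need not be. Bshouty and Goldreich [8] prove an $\Omega(1/\epsilon)$ lower bound for a very general family of properties. That term of our lower bound is thus not new, and we include a short proof only to cover the stated range of $\epsilon$.

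### 1.4 Organization

Section 2 contains definitions and basic facts. Section 3 presents the tester. Section 4 gives an indistinguishability criterion and applies it to widths 2 and 3.

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

Logarithms are in base 2. Arithmetic on bits is over $GF(2)$ unless stated otherwise, and $e_i$ is the $i$'th unit vector.

**Definition 2.1** *For $f,g:\{0,1\}^n\to\{0,1\}$, let $d(f,g)=\Pr_x[f(x)\ne g(x)]$, where $x$ is uniform. For a class $\mathcal C$, let $d(f,\mathcal C)$ be the least distance from $f$ to a member of $\mathcal C$ on the same variables. We call $f$ $\epsilon$-far from $\mathcal C$ if $d(f,\mathcal C)>\epsilon$.*

**Definition 2.2** *A* tester *for $\mathcal C$ receives $n$, $\epsilon$ and query access to $f$. It must accept with probability at least $2/3$ if $f\in\mathcal C$, and reject with probability at least $2/3$ if $f$ is $\epsilon$-far from $\mathcal C$. It has* one-sided error *if it never rejects a member of $\mathcal C$.*

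Let $\mathcal A$ be the class of affine functions over $GF(2)$. Write $D_ug(x)=g(x)+g(x+u)$. The operators $D_u$ commute, $D_uD_ug=0$, and
$$D_{u'+u''}g(x)=D_{u'}g(x)+D_{u''}g(x+u').\tag{1}$$

**Definition 2.3** *A* violation *for $g$ is a triple $(x,u,v)$ with $D_uD_vg(x)=1$.*

Checking a triple takes four queries, and affine functions have no violations. The next claim is the affine form of the Blum–Luby–Rubinfeld test [5], with the Fourier analysis of Bellare et al. [2].

**Claim 2.1** *A uniformly random triple is a violation for $g$ with probability at least $d(g,\mathcal A)$.*

**Proof:** Let $\delta=d(g,\mathcal A)\le1/2$, and let $\gamma_S$ be the Fourier coefficients of $(-1)^g$. Then $\max_S|\gamma_S|=1-2\delta$ and $\sum_S\gamma_S^2=1$. Hence
$$\mathbb E\big[(-1)^{D_uD_vg(x)}\big]=\sum_S\gamma_S^4\le(1-2\delta)^2\le1-2\delta.\qquad■$$

**Definition 2.4** *A* width-$w$ OBDD *with order $x_1,\dots,x_n$ has a set of at most $w$ states, an initial state $s_0$, and transition maps $\tau_1,\dots,\tau_n$. On input $x$ it computes $s_i=\tau_i(s_{i-1},x_i)$ for $i=1,\dots,n$, and outputs a bit determined by $s_n$. OBDDs with other orders are defined by permuting the variables.*

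This is the leveled model of [13]. We let $\mathcal W$ denote the class of functions computable by width-2 OBDDs that read the variables in increasing order of index. Note that $\mathcal A\subseteq\mathcal W$.

### 2.2 Properties of OBDDs

**Claim 2.2** *Let $g$ be computed by a width-$w$ OBDD.*

1. *Any function obtained from $g$ by fixing some variables is computed by a width-$w$ OBDD in the induced order.*
2. *Let $Y$ be a prefix of the order and let $Z$ consist of the remaining variables. Then, over the reals, $g=\sum_{s=1}^w\alpha_s(x_Y)\beta_s(x_Z)$ for some 0/1-valued functions $\alpha_s,\beta_s$. Moreover, fixing $x_Y$ yields at most $w$ different functions of $x_Z$.*

**Proof:** For Item 1, absorb the transition of each fixed variable into a neighboring transition. For Item 2, let $\alpha_s$ indicate that $x_Y$ leads to state $s$, and let $\beta_s$ be the output when the computation continues from $s$. ■

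**Claim 2.3** *For all bits $c,c'$, the function $x_1+x_3(x_2+c)+c'$ is not in $\mathcal W$.*

**Proof:** The four assignments to $(x_1,x_2)$ give four different functions of $x_3$. ■

Every map from $\{0,1\}$ to itself is affine. Therefore $g\in\mathcal W$ on $m$ variables has a representation
$$s_t=c_t(x_t)\,s_{t-1}+b_t(x_t)\quad(1\le t\le m),\qquad g(x)=s_m,\tag{2}$$
where $s_0$ is a constant and $b_t,c_t:\{0,1\}\to\{0,1\}$. We call $t$ *blocking* in this representation if $c_t$ is not constant. Following the difference between the computations on $x$ and $x+e_p$ gives
$$D_{e_p}g(x)=\big(D_{e_p}s_p\big)(x_1,\dots,x_p)\cdot\prod_{t>p}c_t(x_t).\tag{3}$$

## 3 An Optimal Testing Algorithm for Width Two

### 3.1 Preliminaries

**Definition 3.1** *Let $g:\{0,1\}^m\to\{0,1\}$, $i\in[m]$ and $a\in\{0,1\}$. The* split *of $g$ at $(i,a)$ consists of the functions*
$$\begin{aligned}G(x_{<i})&=g(x_{<i},\,a+1,\,0^{m-i})+g(0^{i-1},\,a,\,0^{m-i}),\\ L(x_{>i})&=g(0^{i-1},\,a,\,x_{>i}),\\ g^*(x)&=(x_i+a)\,G(x_{<i})+L(x_{>i}).\end{aligned}$$
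*The split is* valid *if $G\in\mathcal W$, $L\in\mathcal A$ and $g^*=g$.*

### 3.2 The Testing Algorithm

Suppose first that we are given a pair $(i,a)$, with the promise that the split is valid if $g\in\mathcal W$. We can then compare $g$ with $g^*$, test $L$ for affinity, and continue with $G$. Since $G$ affects $g^*$ on only half of the inputs, it can be tested with a larger distance parameter.

It remains to find such a pair. If $g$ is far from $\mathcal W$, then it is far from $\mathcal A$, so sampling produces a violation. The procedure **Locate**, described in Section 3.3, turns any violation into a suitable pair.

> **Test-by-splitting**
> Input: query access to $f:\{0,1\}^n\to\{0,1\}$; distance parameter $\epsilon$.
>
> Let $g_0=f$. For $j=0,1,2,\dots$, set $\epsilon_j=(3/2)^j\epsilon$ and $N_j=\lceil8(j+2)/\epsilon_j\rceil$, and do the following.
>
> 1. If $\epsilon_j\ge1/2$, accept.
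> 2. Check $N_j$ independent uniform triples for a violation for $g_j$. If none is found, accept.
> 3. Run **Locate** on $g_j$ and a violation that was found. Let $G,L,g_j^*$ be the split of $g_j$ at the returned pair.
> 4. Check $N_j$ independent uniform triples for a violation for $L$. Compare $g_j$ and $g_j^*$ on $N_j$ independent uniform points. Reject if a violation or a disagreement is found.
> 5. Let $g_{j+1}=G$.

Figure 1: The testing algorithm.

**Theorem 3.1** *Algorithm* **Test-by-splitting** *is a one-sided error tester for computability by width-2 OBDDs in a given order. It makes $O(\log n\cdot\log(1/\epsilon)+1/\epsilon)$ queries.*

### 3.3 Building Blocks

The procedure **Locate** appears in Figure 2. Its first step is the familiar halving search for a relevant variable (used, for example, in [3]), applied here to a second derivative.

> **Locate**
> Input: query access to $g:\{0,1\}^m\to\{0,1\}$; a violation $(x,u,v)$ for $g$.
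>
> 1. While $u$ has more than one nonzero coordinate:
>    - Write $u=u'+u''$, where the supports of $u',u''$ are disjoint and their sizes differ by at most 1.
>    - If $D_{u'}D_vg(x)=1$, replace $u$ by $u'$. Otherwise replace $(x,u)$ by $(x+u',u'')$.
>
>    Then do the same with the roles of $u$ and $v$ exchanged.
> 2. Write $\{u,v\}=\{e_p,e_l\}$ with $p<l$. Choose $y\in\{x,x+e_l\}$ such that $D_{e_p}g(y)=1$.
> 3. Let $lo=l$ and $hi=m+1$. While $hi>lo+1$:
>    - Let $t=\lfloor(lo+hi)/2\rfloor$.
>    - If $D_{e_p}g(y+e_t+\dots+e_m)=0$, set $lo=t$. Otherwise set $hi=t$.
> 4. Return $i=lo$ and $a=y_i+1$.

Figure 2: Finding a split from one violation.

**Claim 3.1** *Given any $g$ and any violation for it,* **Locate** *returns a pair $(i,a)$ after $O(\log m)$ queries. If $g\in\mathcal W$, then the split at $(i,a)$ is valid.*

**Proof:** By Equation (1), the triple remains a violation throughout Step 1. After $O(\log m)$ iterations, $u$ and $v$ are unit vectors. They are different because $D_uD_ug=0$. Since
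$$D_{e_p}g(x)+D_{e_p}g(x+e_l)=1,$$
the point $y$ in Step 2 exists, and $D_{e_p}g(y+e_l)=0$. Step 3 also has $O(\log m)$ iterations, and each iteration of either step makes at most four queries. This proves the first assertion.

Now let $g\in\mathcal W$ and fix a representation (2). As $D_{e_p}g(y)=1$, Equation (3) gives $c_t(y_t)=1$ for all $t>p$. Thus, for every $t>p$, either $c_t\equiv1$, or $t$ is blocking and $c_t(x_t)=x_t+y_t+1$.

It follows from (3) that flipping a set of coordinates of $y$, all larger than $p$, changes $D_{e_p}g$ to 0 exactly when the set contains a blocking index. In particular, $l$ is blocking. Let $i^*$ be the largest blocking index. The derivative in Step 3 is 0 exactly when $t\le i^*$. Hence $lo\le i^*<hi$ holds throughout that step, and the procedure returns $i=i^*$.

We now have $c_i(x_i)=x_i+a$ and $c_t\equiv1$ for all $t>i$. Write $b_i(x_i)=b_i(a)+\kappa(x_i+a)$, where $\kappa=b_i(0)+b_i(1)$. Then
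$$g(x)=(x_i+a)\big(s_{i-1}(x_{<i})+\kappa\big)+\Big(b_i(a)+\sum_{t>i}b_t(x_t)\Big).$$
Substituting this in Definition 3.1 shows that $G=s_{i-1}+\kappa$ and that $L$ is the last parenthesized expression. So $G\in\mathcal W$, $L\in\mathcal A$ and $g^*=g$. ■

The next claim holds for every split. For this reason we need no further guarantee on **Locate** when $g\notin\mathcal W$.

**Claim 3.2** *Every split of every function $g$ satisfies*
$$d(g,\mathcal W)\le d(g,g^*)+d(L,\mathcal A)+\tfrac12\,d(G,\mathcal W).$$

**Proof:** Let $G'\in\mathcal W$ and $L'\in\mathcal A$ be closest to $G$ and $L$, and put $g'=(x_i+a)G'+L'$. Then $g'\in\mathcal W$: a program computes $G'$, multiplies its state by $x_i+a$, and adds the terms of $L'$. If $g^*(x)\ne g'(x)$, then either $L(x_{>i})\neq L'(x_{>i})$, or both $x_i\ne a$ and $G(x_{<i})\ne G'(x_{<i})$. Hence $d(g^*,g')\le d(L,L')+\frac12d(G,G')$, and the triangle inequality gives the claim. ■

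### 3.4 Putting It Together

**Proof of Theorem 3.1:** We treat completeness, soundness and the number of queries in turn.

*Completeness.* Suppose $g_j\in\mathcal W$. If round $j$ reaches Step 3, then the split is valid by Claim 3.1. So Step 4 does not reject, and $g_{j+1}\in\mathcal W$. By induction, a function $f\in\mathcal W$ is never rejected, and Step 1 ensures that it is eventually accepted.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathcal W$. Call round $j$ *live* if it is reached and $d(g_j,\mathcal W)>\epsilon_j$. A live round *fails* if it accepts or leads to a round that is not live. Round 0 is live, so $f$ is accepted only if some live round fails.

Fix any history in which round $j$ is live. Every function is within distance $1/2$ of a constant, so $\epsilon_j<1/2$ and Step 1 does not accept. Since $\mathcal A\subseteq\mathcal W$, Claim 2.1 shows that Step 2 accepts with probability at most $e^{-\epsilon_jN_j}\le e^{-8(j+2)}$.

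Now fix the split from Step 3. If $d(g_j,g_j^*)$ or $d(L,\mathcal A)$ exceeds $\epsilon_j/8$, then Step 4 is passed with probability at most $e^{-\epsilon_jN_j/8}\le e^{-(j+2)}$. Otherwise Claim 3.2 gives
$$d(G,\mathcal W)>2(\epsilon_j-\epsilon_j/4)=\epsilon_{j+1},$$
so the next round, if reached, is live. The probability of accepting $f$ is therefore at most
$$\sum_{j\ge0}\big(e^{-8(j+2)}+e^{-(j+2)}\big)<1/3 .$$

*Query complexity.* By induction, $g_j(y)=f(y,z^{(j)})+b^{(j)}$ for a string $z^{(j)}$ and a bit $b^{(j)}$ known to the algorithm. Updating the bit costs one query per round. Thus a query to $g_j$, $L$ or $g_j^*$ costs at most two queries to $f$, and round $j$ costs $O(N_j+\log n)$. Only $O(\log(1/\epsilon))$ rounds pass Step 1, and over these rounds
$$\sum_jN_j\le\frac9\epsilon\sum_{j\ge0}(j+2)(2/3)^j=O(1/\epsilon).\qquad■$$

## 4 Lower Bounds

All bounds in this section hold for adaptive algorithms with two-sided error.

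### 4.1 A Criterion for Indistinguishability

Both constructions have the following form. We fix a finite field $\mathbb F$ and a map $\varphi:\mathbb F\to\{0,1\}$. A random parameter $p$ determines a function $\psi_p$, a linear space of functions $\mathcal V_p$, and *perturbations* $h_{p,1},\dots,h_{p,K}$. All these functions map $\{0,1\}^n$ to $\mathbb F$.

After drawing $p$, we draw $F\in\psi_p+\mathcal V_p$ and $j\in[K]$ uniformly and independently. The *positive instance* is $\varphi\circ F$, and the *negative instance* is $\varphi\circ(F+h_{p,j})$.

**Definition 4.1** *A set $X\subseteq\{0,1\}^n$* exposes *the index $j$ under $p$ if $h_{p,j}|_X\notin\mathcal V_p|_X$, where $\mathcal V_p|_X=\{V|_X:V\in\mathcal V_p\}$.*

**Claim 4.1** *Suppose that every fixed set $X$ of at most $q$ points satisfies*
$$\Pr_p\big[X\text{ exposes more than }K/8\text{ indices}\big]\le2^{-q-3}.\tag{4}$$
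*Then no $q$-query algorithm accepts every positive instance and rejects every negative instance, each with probability at least $2/3$.*

**Proof:** We show that the acceptance probability of a random positive instance exceeds that of a random negative instance by at most $1/4$. By averaging over the coins, it suffices to consider a deterministic decision tree of depth at most $q$. It has at most $2^q$ leaves.

Let $X_\lambda$ be the set of queries on the path to leaf $\lambda$. Let $P_\lambda(p)$ and $P'_\lambda(p,j)$ be the probabilities, over $F$, that the positive and the negative instance reach $\lambda$.

The vector $F|_{X_\lambda}$ is uniform on a coset of $\mathcal V_p|_{X_\lambda}$. If $X_\lambda$ does not expose $j$, then adding $h_{p,j}$ leaves this distribution unchanged, so $P_\lambda(p)=P'_\lambda(p,j)$. In all cases $P_\lambda(p)-P'_\lambda(p,j)\le P_\lambda(p)$. Consequently,
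$$P_\lambda(p)-\mathbb E_jP'_\lambda(p,j)\le\tfrac18P_\lambda(p)+\mathbf 1\big[X_\lambda\text{ exposes more than }K/8\text{ indices under }p\big].$$
Sum over the accepting leaves and take the expectation over $p$. Each $X_\lambda$ is a fixed set, so by (4) the result is at most $1/8+2^q\cdot2^{-q-3}=1/4$. ■

### 4.2 A Matching Lower Bound for Width Two

**Theorem 4.1** *For $2^{-n}\le\epsilon<1/8$, every tester for computability by width-2 OBDDs in a given order makes $\Omega(\log n\cdot\log(1/\epsilon)+1/\epsilon)$ queries.*

Let $K=\lceil\log(1/\epsilon)\rceil-3$. Then
$$1\le K\le n-3,\qquad 2^{-K-3}\le\epsilon<2^{-K-2}.$$
For the construction, assume that $n\ge\max\{n_0,K^8\}$, where $n_0$ is a sufficiently large absolute constant. Then $m=\lfloor n/(3K)\rfloor$ satisfies $m\ge\sqrt n$, $\log m\ge128$ and $K\le m^{1/4}$. Smaller $n$ is handled in the proof of the theorem.

We nest $K$ copies of the three-variable gadget of [13]. Take $K$ disjoint *segments*, each of $3m$ consecutive variables. Number them backwards, so that segment 1 is read last. Divide each segment into $m$ *cells* of three consecutive variables.

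The parameter $p=(p_1,\dots,p_K)$ selects one cell in each segment, uniformly and independently. Denote the variables of cell $p_j$, in order, by $u_j,v_j,y_j$. Let $T_j$ be the set of indices in segment $j$ that come after this cell. Let $M_j=y_1\cdots y_{j-1}$, with $M_1=1$. We take $\mathbb F=GF(2)$, let $\varphi$ be the identity, and set
$$\psi_p=\sum_{j=1}^KM_jy_jv_j,\qquad\mathcal V_p=\operatorname{span}\{M_jx_t:\ j\in[K],\ t\in T_j\},\qquad h_{p,j}=M_ju_j .$$

**Claim 4.2** *Every positive instance is in $\mathcal W$, and every negative instance is $\epsilon$-far from $\mathcal W$.*

**Proof:** Write $F=\psi_p+\sum_j\sum_{t\in T_j}a_tM_jx_t$. Consider a program whose state is one bit, initially 0. It adds each $v_j$ to the state, multiplies the state by each $y_j$, and adds $a_tx_t$ for each $t\in\bigcup_jT_j$. It ignores the other variables. Every added term is multiplied by exactly those $y_i$ that are read after it, so the final state is $F$.

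For a negative instance $F+h_{p,j}$, fix all variables outside cell $p_j$ so that $M_j=1$. A $2^{-(j-1)}$ fraction of the assignments to these variables have this property. Terms of $F$ from segments $i<j$ become constants, and terms from segments $i>j$ become constant multiples of $y_j$. The restricted function is therefore $u_j+y_j(v_j+c)+c'$ for some bits $c,c'$.

By Claims 2.2 and 2.3, it differs from the corresponding restriction of any member of $\mathcal W$ on at least one of its eight inputs. Hence $d(F+h_{p,j},\mathcal W)\ge2^{-(j-1)}/8\ge2^{-K-2}>\epsilon$. ■

**Claim 4.3** *Condition (4) holds for $q=\lfloor K\log m/32\rfloor$.*

**Proof:** Fix $X$ with $|X|\le q$. Condition on $p_1,\dots,p_{j-1}$, which determine $M_j$. Adapting a notion from [13], call a cell of segment $j$ with first variable $x_s$ *suspicious* if
$$(M_jx_s)|_X\notin\operatorname{span}\{(M_jx_t)|_X:\ t\text{ is in segment }j,\text{ after the cell}\}.$$
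The vector $(M_jx_s)|_X$ of a suspicious cell lies outside the span of the vectors of all later suspicious cells. These vectors are thus linearly independent in $GF(2)^X$, so at most $q$ cells are suspicious. The conditional probability that $p_j$ is suspicious is therefore at most $q/m$.

Whether $p_j$ is suspicious depends only on $p_1,\dots,p_j$. So for any fixed $J\subseteq[K]$, the probability that $p_j$ is suspicious for all $j\in J$ is at most $(q/m)^{|J|}$. If $p_j$ is not suspicious, then $X$ does not expose $j$.

Since $K\le m^{1/4}$, we have $q\le\sqrt m$. A union bound over the sets $J$ of size greater than $K/8$ shows that the probability in (4) is at most $2^Km^{-K/16}$. Finally, $\log m\ge128$ gives
$$\frac{K\log m}{16}\ge q+4K\ge q+K+3.\qquad■$$

**Proof of Theorem 4.1:** We first prove the bound $\Omega(1/\epsilon)$, without assuming that $n$ is large. For $\alpha\in\{0,1\}^{K-1}$, let $f_\alpha$ equal $x_1+x_2x_3$ when $(x_4,\dots,x_{K+2})=\alpha$, and 0 otherwise. By Claims 2.2 and 2.3, $d(f_\alpha,\mathcal W)\ge2^{-K-2}>\epsilon$.

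Fix the coins of a $q$-query tester and run it on the zero function, which is in $\mathcal W$. For uniform $\alpha$, the run on $f_\alpha$ differs from this run with probability at most $q2^{-(K-1)}$. Hence $q\ge2^{K-1}/3\ge1/(48\epsilon)$.

If $n\ge\max\{n_0,K^8\}$, then Claims 4.1–4.3 show that the tester needs more than $K\log m/32=\Omega(\log n\log(1/\epsilon))$ queries. Otherwise $\log n\log(1/\epsilon)=O(K\log(K+1))=O(1/\epsilon)$, and the first bound suffices. ■

### 4.3 A Linear Lower Bound for Width Three

**Theorem 4.2** *There is an absolute constant $c>0$ such that the following holds for $3\le w\le2^{c\sqrt n}$. Suppose that an algorithm, with probability at least $2/3$ in each case,*

1. *accepts every function computable by a width-3 OBDD with order $x_1,\dots,x_n$, and*
2. *rejects every function that is $1/4$-far from all width-$w$ OBDDs, in all orders.*

*Then it makes $\Omega(n/\log^2w)$ queries.*

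Let $\theta=0.92$. Let $\ell$ be the smallest multiple of 10 such that $\ell\ge200$ and $w\theta^\ell<1/24$. Set $r=2\ell=O(\log w)$ and $K=\lfloor n/r\rfloor$. A *balanced cut* is a partition of $[r]$ into two sets $Y,Z$ of size $\ell$. Our perturbations use a quadratic form that has high rank across every balanced cut.

**Claim 4.4** *There is a symmetric $r\times r$ matrix $H$ over $GF(3)$ whose submatrix $H[Y,Z]$ has rank at least $0.9\ell+1$ for every balanced cut $(Y,Z)$.*

**Proof:** Choose a uniformly random symmetric matrix. For a fixed cut, $H[Y,Z]$ is a uniform $\ell\times\ell$ matrix. If its rank is at most $0.9\ell$, then some set of $0.9\ell$ rows spans the other $\ell/10$ rows. For a fixed set of rows this has probability at most $3^{-(\ell/10)^2}$. There are at most $4^\ell$ cuts and $2^\ell$ sets of rows, and $8^\ell3^{-\ell^2/100}\le(8/9)^\ell<1$. ■

Fix such an $H$, and let $Q_H(\zeta)=\sum_{s<t}H_{st}\zeta_s\zeta_t$. We take $\mathbb F=GF(3)$, and let $\varphi$ be the indicator of 0. Write $z_t=(-1)^{x_t}$, viewed as an element of $GF(3)$.

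Take disjoint *blocks* $B_1,\dots,B_K$, each of $r$ consecutive indices. Again number them backwards, so that $B_1$ is read last. The parameter $p$ consists of independent uniform indices $p_j\in B_j$. Let $\sigma_j=z_{p_1}\cdots z_{p_{j-1}}$, with $\sigma_1=1$, and set
$$\psi_p=0,\qquad\mathcal V_p=\operatorname{span}\{\sigma_jz_{p_j}z_s:\ j\in[K],\ s\in B_j,\ s<p_j\},\qquad h_{p,j}=\sigma_j\,Q_H(z_{B_j}).$$
Each monomial of $h_{p,j}$ is a generator of $\mathcal V_p$ for some choice of $p_j$. This is what will hide the perturbation.

**Claim 4.5** *Every positive instance is computable by a width-3 OBDD with order $x_1,\dots,x_n$.*

**Proof:** Write $F=\sum_j\sum_{s\in B_j,\,s<p_j}a_s\sigma_jz_{p_j}z_s$. The state is an element of $GF(3)$, initially 0. At an index $s\in B_j$ with $s<p_j$, the program adds $a_sz_s$. At $p_j$, it multiplies the state by $z_{p_j}$. It ignores the other variables. A term added in $B_j$ is subsequently multiplied by $z_{p_j}z_{p_{j-1}}\cdots z_{p_1}=z_{p_j}\sigma_j$. So the final state is $F$, and the program outputs $\varphi(F)$. ■

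For the negative instances we use a form of Lindsey's lemma (cf. [10]). Let $\omega$ be a primitive complex cube root of unity.

**Claim 4.6** *Let $M$ be an $\ell\times\ell$ matrix over $GF(3)$ of rank $\rho\ge0.9\ell$. Let $\alpha,\beta$ be complex functions on $\{\pm1\}^\ell$ of absolute value at most 1. For independent uniform $\xi,\eta\in\{\pm1\}^\ell$,*
$$\big|\mathbb E\big[\alpha(\xi)\beta(\eta)\,\omega^{\xi^{\mathsf T}M\eta}\big]\big|\le\theta^\ell .$$

**Proof:** Consider the matrix $A=(\omega^{\xi^{\mathsf T}M\eta})$, with $\xi,\eta$ ranging over all of $GF(3)^\ell$. The $(\eta,\eta')$ entry of $A^*A$ is $3^\ell$ if $M\eta=M\eta'$, and 0 otherwise. Thus $A^*A$ is block diagonal with constant blocks of order $3^{\ell-\rho}$, and $A$ has operator norm $3^{\ell-\rho/2}\le3^{0.55\ell}$.

Extend $\alpha$ and $\beta$ by zeros to $GF(3)^\ell$. Each has Euclidean norm at most $2^{\ell/2}$. The expectation therefore has absolute value at most $4^{-\ell}\cdot2^\ell\cdot3^{0.55\ell}$, and $3^{0.55}/2<0.92$. ■

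**Claim 4.7** *Every negative instance is $1/4$-far from every width-$w$ OBDD, whatever its order.*

**Proof:** Fix a negative instance $\varphi\circ(F+h_{p,j})$ and a width-$w$ OBDD. Fix any assignment to the variables outside $B_j$. Let $f$ and $g$ be the resulting restrictions of the instance and of the function computed by the OBDD. By averaging over the assignment, it suffices to show that $d(f,g)>1/4$. We identify $B_j$ with $[r]$ and view $f,g$ as real-valued functions of $\zeta=z_{B_j}\in\{\pm1\}^r$.

Under the restriction, $\sigma_j$ is a fixed sign. Terms of $F$ from blocks $B_i$ with $i<j$ become constants. Terms from blocks with $i>j$ become constant multiples of $\zeta_{p_j}$. Hence $f$ is the indicator of $Q(\zeta)=0$, where
$$Q(\zeta)=\pm Q_H(\zeta)+\zeta_{p_j}\Lambda(\zeta)+c_0,$$
$c_0$ is a constant, and $\Lambda$ is an affine function over $GF(3)$ of the coordinates other than $p_j$.

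Let $Y$ consist of the first $\ell$ variables of $B_j$ in the order of the OBDD, and let $Z$ consist of the others. We can write
$$Q(\zeta)=Q_1(\zeta_Y)+Q_2(\zeta_Z)+\zeta_Y^{\mathsf T}M\zeta_Z,$$
where $M$ differs from $\pm H[Y,Z]$ only in the row or column of $p_j$. By Claim 4.4, $M$ has rank at least $0.9\ell$.

By Claim 2.2, $g$ is a sum of $w$ products $\alpha_s(\zeta_Y)\beta_s(\zeta_Z)$ of 0/1-valued functions. We apply Claim 4.6, absorbing $\omega^{Q_1}$ and $\omega^{Q_2}$ into the two factors, and obtain
$$|\mathbb E[\omega^Q]|\le\theta^\ell,\qquad|\mathbb E[g\,\omega^Q]|\le w\theta^\ell .$$
Since $f=(1+\omega^Q+\omega^{-Q})/3$, it follows that
$$\mathbb E[f]\ge\tfrac13-\tfrac23\theta^\ell,\qquad\mathbb E[fg]\le\tfrac13\mathbb E[g]+\tfrac23w\theta^\ell .$$
Therefore
$$d(f,g)=\mathbb E[f]+\mathbb E[g]-2\,\mathbb E[fg]\ge\tfrac13+\tfrac13\mathbb E[g]-2w\theta^\ell>\tfrac13-\tfrac1{12}=\tfrac14.\qquad■$$

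**Claim 4.8** *Condition (4) holds whenever $2q+3\le K/(16r)$.*

**Proof:** Fix $X$ with $|X|\le q$, and reveal $p_1,p_2,\dots$ in turn. Let $U_0=\{0\}$ and
$$U_j=\operatorname{span}\{(\sigma_iz_{p_i}z_s)|_X:\ i\le j,\ s\in B_i,\ s<p_i\}\subseteq GF(3)^X .$$
These spaces form an increasing chain, $U_K=\mathcal V_p|_X$, and $\dim U_K\le q$.

Call $j$ *open* if $h_{p,j}|_X\notin U_{j-1}$. Every exposed index is open. Moreover, whether $j$ is open is determined by $p_1,\dots,p_{j-1}$, because these determine both $h_{p,j}$ and $U_{j-1}$.

Suppose that $j$ is open. The function $h_{p,j}$ is a linear combination of the functions $\sigma_jz_tz_s$ with $s<t$ in $B_j$. So $(\sigma_jz_tz_s)|_X\notin U_{j-1}$ for at least one such pair. With conditional probability $1/r$ we have $p_j=t$, and in that case this vector belongs to $U_j$. Thus, at an open index, the dimension increases with conditional probability at least $1/r$.

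Let $R_j$ be the number of open indices among $1,\dots,j$, and define
$$\Phi_j=2^{-\dim U_j}\Big(1-\frac1{2r}\Big)^{-R_j}.$$
If $j$ is not open, then $\Phi_j\le\Phi_{j-1}$. If $j$ is open, then the conditional expectation of $2^{\dim U_{j-1}-\dim U_j}$ is at most $1-1/(2r)$. In both cases $\mathbb E[\Phi_j\mid p_1,\dots,p_{j-1}]\le\Phi_{j-1}$, so $\mathbb E[\Phi_K]\le\Phi_0=1$.

If $R_K>K/8$, then $\Phi_K\ge2^{-q}e^{K/(16r)}$. Markov's inequality gives
$$\Pr[R_K>K/8]\le2^qe^{-K/(16r)}\le2^{-q-3}.\qquad■$$

**Proof of Theorem 4.2:** Since $r=O(\log w)$, we can choose $c$ so that $w\le2^{c\sqrt n}$ implies $K/(16r)\ge10$. The largest integer $q$ with $2q+3\le K/(16r)$ then satisfies $q=\Omega(n/r^2)=\Omega(n/\log^2w)$. By Claims 4.5 and 4.7, the algorithm must accept all positive instances and reject all negative ones, each with probability at least $2/3$. By Claims 4.1 and 4.8, it makes more than $q$ queries. ■

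**Corollary 4.3** *Fix $w\ge3$ and $0<\epsilon\le1/4$. Testing computability by width-$w$ OBDDs has query complexity $\Theta(n)$ when the order is given, and $\Omega(n)$ when the order is not fixed.*

**Proof:** A tester in either setting satisfies both conditions of Theorem 4.2. For the upper bound in a given order, the class has $2^{O(n)}$ members. Query $O(n/\epsilon)$ uniform points, and accept if some member agrees with all the answers. By a union bound, an $\epsilon$-far function is accepted with probability at most $1/3$. ■
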